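\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dcl}{\delta_{\rm cl}}
\newcommand{\Ecl}{E_{\rm cl}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Quantum Codes for the Dephasing Channel\\ That Beat Every Classical Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The qubit dephasing channel obeys the minimax converse of the binary symmetric
channel (BSC), and codes for the BSC yield codes for dephasing. We ask whether the
best quantum codes for dephasing are just classical codes, and show that they are
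not. Twelve qubits can protect a five-level system against three phase errors,
while twelve bits protect only four messages against three bit flips. For $M=5$ and
every odd $M\geq 11$ we construct $M$-dimensional codes whose relative phase
distance exceeds the classical Plotkin bound. With $M$ fixed and the blocklength
growing, their error exponent exceeds the optimal exponent of the BSC at every noise
level $0<p<1/2$. For even $M$ and for $M=3$ we prove that no quantum code exceeds
that bound; the cases $M=7,9$ remain open. Approximate codes still beat the BSC
exponent for a qutrit whenever $0.055\leq p<1/2$, and for every odd $M\geq3$ when
$p$ is close enough to $1/2$. Finally, at infinitely many blocklengths there are
quantum codes correcting one phase error that are larger than every classical
single-error-correcting code.
\end{abstract}

\section{Introduction}

A phase error is a bit flip in the conjugate basis. It is therefore customary to
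treat coding for the qubit dephasing channel as a classical problem: one takes a
code for the binary symmetric channel (BSC), writes its words in the $\sigma_x$
basis, and uses their span.

Renes~\cite{renes} gave this practice a strong justification. His minimax converse,
applied to dephasing, reproduces the bound of Polyanskiy, Poor, and
Verd\'u~\cite{ppv} for the BSC at every blocklength, and classical codes supply
matching achievability bounds. In the merged work~\cite{tbr} the optimal rates of
the two channels at fixed error are shown to agree through third order, and their
achievable regions are described as equivalent. More recently, nonlinear classical
codes have been used to obtain phase codes larger than those coming from linear
codes~\cite{harmonic}. In all of these works the quantum code is the span of a
classical one.

Two problems with the same upper and lower bounds need not have the same solution,
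however. Can a quantum code for dephasing do better than \emph{every} classical
code for the BSC? To our knowledge the question has not been addressed. The nearest
result we know concerns another task: Wilde~\cite{wilde} found quantum codewords
that outperform all classical ones for sending classical messages over the erasure
channel.

Here we show that the answer is yes, and that the ratio of the error probabilities
can be exponential in the blocklength. Such a comparison requires knowing the
classical optimum, so we mostly fix the code size $M$. The best classical distance
is then given by the Plotkin bound~\cite{plotkin}, and the best error exponent by
Shannon, Gallager, and Berlekamp~\cite{sgb}. The outcome depends on the parity of
$M$. Quantum codes have larger relative distance than classical codes for $M=5$ and
all odd $M\geq11$, but not for even $M$ or $M=3$. For every odd $M\geq3$ they have a
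larger error exponent at sufficiently high noise. We also give a separation at rates
tending to one.

Some ingredients are known. Building quantum codewords from disjointly supported
distributions with equal moments goes back to Knill, Laflamme, and Viola~\cite{klv}.
Our five-level code uses a doubling construction of Fon-Der-Flaass~\cite{fdf}, and
four of its codewords are supported on copies of an orthogonal array that arises
from his work and was studied by Krotov~\cite{krotov}. Our two distance converses
extend bounds of Friedman~\cite{friedman} and Fon-Der-Flaass~\cite{fdfbound} from
subsets of the cube to arbitrary quantum codes.

Section~\ref{sec:setup} fixes notation and recalls the classical benchmark.
Section~\ref{sec:codes} describes the coding scenario, bounds the fidelity of a code
by its Fourier coefficients, and states the main results,
Theorems~\ref{thm:distance} and~\ref{thm:exponent}. Their converse parts are proved
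in Sec.~\ref{sec:converse} and their achievability parts in Sec.~\ref{sec:examples},
which also contains the high-rate codes. We close with some open questions.

\section{Mathematical Setup}\label{sec:setup}

\subsection{Functions on the cube}

We label the computational basis of $n$ qubits by $x\in\{\pm1\}^n$ and write $\E$
for the uniform average over $x$. For $w\subseteq[n]$ let
$\chi_w(x)=\prod_{i\in w}x_i$, so that the phase error on $w$ acts as
$Z^w\ket x=\chi_w(x)\ket x$. The symmetric difference of $w$ and $w'$ is written
$w+w'$.

A scalar or matrix valued function $f$ has Fourier coefficients
$\hat f(w)=\E[f\chi_w]$. Its \emph{order}, $\ord f$, is the least $|w|$ with
$\hat f(w)\neq0$, and $\ord 0=\infty$. It is \emph{homogeneous of degree $k$} if
$\hat f(w)=0$ whenever $|w|\neq k$.

Call a set $C\subseteq\{\pm1\}^n$ of density $\rho=\E 1_C>0$ \emph{$k$-pure} if
$1_C-\rho$ is homogeneous of degree $k$. The adjacency operator of the cube
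multiplies $\chi_w$ by $n-2|w|$. Applying it to $1_C$ shows that every point of a
$k$-pure set has exactly
\begin{equation}\label{eq:neighbors}
n-2k(1-\rho)
\end{equation}
neighbors in the set.

\subsection{The classical benchmark}

Throughout, $M\geq2$ and $0<p<1/2$. On $n$ uses, both channels draw an error pattern
$e\subseteq[n]$ with probability $p_e=p^{|e|}(1-p)^{n-|e|}$. The BSC flips the bits
in $e$, and the dephasing channel applies $Z^e$. Put
\[
z=2\sqrt{p(1-p)},\qquad B=-\ln z .
\]
For every $w\subseteq[n]$,
\begin{equation}\label{eq:overlap}
\sum_e\sqrt{p_ep_{e+w}}=z^{|w|},\qquad
\sum_e\min(p_e,p_{e+w})\geq\frac{z^{|w|+1}}{n+2}.
\end{equation}
The first sum factorizes. The second is the overlap between $k=|w|$ tosses of a coin
of bias $p$ and $k$ tosses of a coin of bias $1-p$, so it is nonincreasing in $k$.
For even $k$ the balanced outcomes alone contribute
$\binom{k}{k/2}(z/2)^k\geq z^k/(k+1)$, which gives the inequality.

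One coordinate of a classical code with $M$ words separates at most
$\lfloor M^2/4\rfloor$ of the $\binom M2$ pairs. This gives Plotkin's
bound~\cite{plotkin} on the minimum distance, $d\leq \dcl(M)\,n$, where
\begin{equation}\label{eq:plotkin}
\dcl(M)=\frac{M}{2(M-1)}\quad(M\text{ even}),\qquad
\dcl(M)=\frac{M+1}{2M}\quad(M\text{ odd}).
\end{equation}
Equality holds for the code whose columns are all binary vectors of weight
$\lfloor M/2\rfloor$, and for its repetitions. By \eqref{eq:overlap}, the optimal
average decoding error of a code with minimum distance $d$ lies between
$z^{d+1}/(M(n+2))$ and $(M-1)z^d$. The optimal error exponent for $M$ messages on
the BSC is therefore~\cite{sgb}
\begin{equation}
\Ecl(M)=\dcl(M)\,B .
\end{equation}

\section{Quantum codes}\label{sec:codes}

\subsection{Coding scenario}

We consider the entanglement generation task of~\cite{renes}, without assistance.
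Alice prepares a state of an $M$-dimensional system $R$ and $n$ qubits, and sends
the qubits through the dephasing channel. Bob applies a decoder with output $R'$.
The error is $1-\tr[\Phi\,\omega_{RR'}]$, where $\omega_{RR'}$ is the final state
and $\Phi$ is the maximally entangled state.

By convexity Alice's state may be taken pure. A \emph{code} is thus a function
$u:\{\pm1\}^n\to\mathbb C^M$ with $\E\|u\|^2=1$, standing for the state
$2^{-n/2}\sum_x u(x)\otimes\ket x$. Let $\eps(u)$ be its error under the best
decoder, and let $\eps_n(M)$ be the least error of any code of length $n$. Define
\[
\underline E(M)=\liminf_{n\to\infty}-\tfrac1n\ln\eps_n(M),\qquad
\overline E(M)=\limsup_{n\to\infty}-\tfrac1n\ln\eps_n(M).
\]
Since qubits can be left unused, $\eps_n(M)$ is nonincreasing in $n$.

To each code associate the functions
\[
\mu(x)=\|u(x)\|^2,\qquad A(x)=u(x)u(x)^*-\frac{\mu(x)}{M}I .
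\]
The \emph{phase distance} of $u$ is $d=\ord A$. This is the usual notion. If
$d\geq1$, the vectors $\ket{\psi_j}=\sqrt{M2^{-n}}\sum_xu_j(x)\ket x$ are
orthonormal, and every $M$-dimensional subspace has a basis of this form. Moreover
$\bra{\psi_k}Z^w\ket{\psi_j}=M\,\E[u_j\bar u_k\chi_w]$, so $\hat A(w)=0$ is exactly
the Knill--Laflamme condition for $Z^w$~\cite{kl}. The code corrects $t$ phase
errors if and only if $d>2t$. Degenerate codes are included. Let $\delta(M)$ be the
supremum of $d/n$ over all codes of dimension $M$.

Our exact codes all come from one criterion. Suppose that functions $f_1,\dots,f_M$
satisfy
\begin{equation}\label{eq:criterion}
\ord(f_j\bar f_k-\delta_{jk})\geq d\geq1\qquad\text{for all }j,k.
\end{equation}
Then $u=(f_1,\dots,f_M)/\sqrt M$ is a code of phase distance at least $d$, because
$A$ is the traceless part of $uu^*-I/M$. Classical codes are the case
$f_j=\chi_{w_j}$, so $\delta(M)\geq\dcl(M)$.

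\subsection{Fidelity in terms of Fourier coefficients}

For an arbitrary code define
\[
W(u)=\sum_w z^{|w|}\,\|\hat A(w)\|_2^2 ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. This quantity plays the role of the
classical union--Bhattacharyya bound. Write $\mu_{\min}$ and $\mu_{\max}$ for the
extreme values of $\mu$.

\begin{proposition}\label{prop:fidelity}
Every code satisfies
\[
\frac{z}{4(n+2)\mu_{\max}}\,W(u)\;\leq\;\eps(u)\;\leq\;\frac{M}{\mu_{\min}}\,W(u),
\]
where the upper bound requires $\mu_{\min}>0$.
\end{proposition}

\begin{proof}
The channel has the dilation $\ket x\mapsto\ket x\otimes v_x$ with
$v_x=\sum_e\sqrt{p_e}\,\chi_e(x)\ket e$. Note that
$\E[v_xv_x^*]=P:=\sum_ep_e\ket e\bra e$. The state of $R$ and the environment $E$ is
$\omega=\E[uu^*\otimes v_xv_x^*]$, with marginal $\omega_E=\E[\mu\,v_xv_x^*]$. Put
$\sigma=(I/M)\otimes\omega_E$. Then
\[
\Delta:=\omega-\sigma=\sum_{e,e'}\sqrt{p_ep_{e'}}\,\hat A(e+e')\otimes\ket e\bra{e'} .
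\]

For the upper bound we use the standard decoupling argument~\cite{sw}. By Uhlmann's
theorem some decoder has fidelity at least
$\|\sqrt\omega\sqrt\sigma\|_1^2$. The sandwiched R\'enyi divergence of order $1/2$
is at most that of order $2$~\cite{renyi}, which says that
\[
\|\sqrt\omega\sqrt\sigma\|_1^2\geq
\frac1{\tr[\sigma^{-1/2}\omega\,\sigma^{-1/2}\omega]}
=\frac1{1+\tr[\sigma^{-1/2}\Delta\,\sigma^{-1/2}\Delta]} .
\]
Since $\sigma\geq(\mu_{\min}/M)\,I\otimes P$, operator monotonicity gives
$\sigma^{-1/2}\leq(M/\mu_{\min})^{1/2}\,I\otimes P^{-1/2}$. Using this on each factor
in turn, and then \eqref{eq:overlap},
\[
\eps(u)\leq\tr[\sigma^{-1/2}\Delta\,\sigma^{-1/2}\Delta]
\leq\frac M{\mu_{\min}}\sum_{e,e'}\sqrt{p_ep_{e'}}\,\|\hat A(e+e')\|_2^2
=\frac M{\mu_{\min}}W(u).
\]

For the lower bound define the Hermitian operator $H$ on $RE$ and the number $S$ by
\[
H=\sum_{e,e'}\frac{2\sqrt{p_ep_{e'}}}{p_e+p_{e'}}\,\hat A(e+e')\otimes\ket e\bra{e'},
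\qquad
S=\sum_{e,e'}\frac{2p_ep_{e'}}{p_e+p_{e'}}\,\|\hat A(e+e')\|_2^2 .
\]
We have $\tr_RH=0$, so $\tr[H\omega]=\tr[H\Delta]=S$. Symmetrizing in $e,e'$ also
gives $\tr[H^2(I\otimes P)]=S$.

Let $\psi$ be the global pure state after an isometric dilation of the best decoder,
and let $\phi=\Phi_{RR'}\psi$. Then $\|\psi-\phi\|^2=\eps(u)$. The marginal of
$\phi$ on $RE$ is $(I/M)\otimes\eta$ for some $\eta\leq\omega_E$, so
$\bra\phi H\ket\phi=0$. This marginal and $\omega$ are both at most
$\mu_{\max}I\otimes P$. Hence
\[
S=\bra{\psi-\phi}H\ket\psi+\bra\phi H\ket{\psi-\phi}
\leq\sqrt{\eps(u)}\,\big(\|H\psi\|+\|H\phi\|\big)
\leq2\sqrt{\eps(u)\,\mu_{\max}S},
\]
that is, $\eps(u)\geq S/(4\mu_{\max})$. The harmonic mean of two numbers is at least
their minimum, so \eqref{eq:overlap} gives $S\geq zW(u)/(n+2)$.
\end{proof}

\begin{corollary}\label{cor:repeat}
If a code of dimension $M$, length $n$, and phase distance $d$ has $\mu_{\min}>0$,
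then $\underline E(M)\geq(d/n)B$ for every $p$.
\end{corollary}

\begin{proof}
Substitute for each variable a product of $L$ new variables. The resulting code has
length $Ln$, the same $\mu_{\min}$, and the same nonzero Fourier coefficients, now
on sets $L$ times as large. Its error is at most a constant times $z^{Ld}$.
\end{proof}

\subsection{Comparison with classical codes}

We can now state the main results. The first concerns exact correction.

\begin{theorem}\label{thm:distance}
If $M$ is even or $M=3$, then $\delta(M)=\dcl(M)$. If $M=5$, or $M\geq11$ is odd,
then
\[
\dcl(M)=\frac{M^2-1}{2M^2-2M}\;<\;\frac{M^2-1}{2M^2-2M-1}\;\leq\;\delta(M)\;\leq\;
\frac{M^2}{2M^2-2M}.
\]
\end{theorem}

The second concerns the dephasing channel at fixed noise.

\begin{theorem}\label{thm:exponent}
Let $0<p<1/2$.
\begin{enumerate}
\item[(a)] If $M=5$, or $M\geq11$ is odd, then
$\underline E(M)\geq\frac{M^2-1}{2M^2-2M-1}B>\Ecl(M)$.
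\item[(b)] For every $M$ we have $\underline E(M)\geq\frac{M}{2(M-1)}(1-z)$. This
exceeds $\Ecl(M)$ if $M$ is odd and $1-2p\leq1/M$.
\item[(c)] We have $\underline E(3)\geq-\ln\frac{1+3z}4$. This exceeds $\Ecl(3)$ if
$p\geq0.055$.
\item[(d)] For even $M$ we have $\overline E(M)\leq\Ecl(M)+\frac12\ln2$. Also
$\overline E(3)\leq\Ecl(3)+5\ln2$.
\end{enumerate}
\end{theorem}

Since $B\to\infty$ as $p\to0$, part (d) shows that for even $M$ and for $M=3$ the
ratio of the quantum and classical exponents tends to one at low noise. In part (a)
the ratio stays bounded away from one for each $M$.

\section{Converse bounds}\label{sec:converse}

The converses rest on the second and third moments of $A$. The second moment gives
the even case of \eqref{eq:plotkin}, whatever the parity of $M$.

\begin{proposition}\label{prop:plotkin}
Every code satisfies $\sum_w\|\hat A(w)\|_2^2=(1-1/M)\,\E\mu^2$ and
\[
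\sum_w|w|\,\|\hat A(w)\|_2^2\leq\frac{Mn}{2(M-1)}\sum_w\|\hat A(w)\|_2^2 .
\]
In particular its phase distance is at most $\frac{Mn}{2(M-1)}$.
\end{proposition}

\begin{proof}
For any $x,y$,
\[
\tr[A(x)A(y)]=|\langle u(x),u(y)\rangle|^2-\frac{\mu(x)\mu(y)}M .
\]
Taking $y=x$ and using Parseval's identity gives the first claim. Now let $x^i$ be
$x$ with its $i$th coordinate flipped. By Cauchy--Schwarz,
$\E[\mu(x)\mu(x^i)]\leq\E\mu^2$. Therefore
\[
\sum_w(n-2|w|)\|\hat A(w)\|_2^2=\sum_i\E\tr[A(x)A(x^i)]
\geq-\frac nM\,\E\mu^2=-\frac n{M-1}\sum_w\|\hat A(w)\|_2^2 .
\]
Rearranging gives the inequality.
\end{proof}

For a qutrit this allows relative distance $3/4$. The third moment rules that out.

\begin{proposition}\label{prop:qutrit}
For every code with $M=3$ there is a set $w$ with $|w|\leq2n/3$ and
$\|\hat A(w)\|_2\geq\frac29\,4^{-n}$. In particular the phase distance is at most
$2n/3$.
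\end{proposition}

\begin{proof}
The eigenvalues of $A(x)$ are $\mu(x)$ times $\frac23,-\frac13,-\frac13$. Hence
\[
\frac29\leq\frac29\,\E\mu^3=\E\tr A^3
=\sum_{w_1+w_2+w_3=\emptyset}\tr[\hat A(w_1)\hat A(w_2)\hat A(w_3)] .
\]
One of these $4^n$ terms has modulus at least $\frac29 4^{-n}$. Its modulus is at
most the product of the three Hilbert--Schmidt norms, and each norm is at most
$\E\|A\|_2\leq1$. So each norm is at least $\frac294^{-n}$. No coordinate lies in
all three of $w_1,w_2,w_3$, so one of these sets has size at most $2n/3$.
\end{proof}

These two propositions give all the upper bounds in Theorem~\ref{thm:distance}.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(d)]
By Jensen's inequality and Proposition~\ref{prop:plotkin},
$W(u)\geq\frac12(\E\mu^2)\,z^{Mn/(2M-2)}$. Proposition~\ref{prop:fidelity} then
gives
\begin{equation}\label{eq:converse}
\eps(u)\geq\frac{z}{8(n+2)}\;\frac{\E\mu^2}{\mu_{\max}}\;z^{Mn/(2M-2)} .
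\end{equation}
Since $\E\mu^2\geq\max(1,2^{-n}\mu_{\max}^2)\geq2^{-n/2}\mu_{\max}$, the claim for
even $M$ follows. For $M=3$, Proposition~\ref{prop:qutrit} gives
$W(u)\geq\frac4{81}16^{-n}z^{2n/3}$. Apply Proposition~\ref{prop:fidelity} with
$\mu_{\max}\leq2^n$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Five levels in twelve qubits}

Disjoint $d$-pure sets $C_1,\dots,C_M$ with densities $\rho_j$ satisfy
\eqref{eq:criterion} with $f_j=1_{C_j}/\sqrt{\rho_j}$. We produce such sets by
regrouping the cosets of a Hamming code, turning every three cosets into four sets.
The tool is the following special case of a construction in~\cite{fdf}. Here $xy$
denotes the coordinatewise product.

\begin{lemma}[Fon-Der-Flaass]\label{lem:split}
Let $C\subseteq\{\pm1\}^n$ be a disjoint union of edges of the cube. There is a
function $\Gamma$ on $\{\pm1\}^{2n}$, homogeneous of degree $n+1$, such that
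$\Gamma(x,y)\in\{\pm1\}$ if $xy\in C$, and $\Gamma(x,y)=0$ otherwise.
\end{lemma}

\begin{proof}
An edge in direction $i$ has the form $\{b:b_j=\beta_j\text{ for all }j\neq i\}$.
The function
\[
x_iy_i\prod_{j\neq i}\frac{x_j+\beta_jy_j}2
\]
is homogeneous of degree $n+1$. It equals $\pm1$ when $xy$ lies on the edge and
vanishes otherwise. Sum these functions over the edges of $C$.
\end{proof}

\begin{proposition}\label{prop:five}
Let $m\geq2$ and $M=(4^m-1)/3$. The cube of dimension $n=3M-2$ can be partitioned
into $M$ sets that are $d$-pure, with $d=(3M+1)/2$. The resulting code has the
largest dimension of any quantum code of length $n$ and phase distance at least $d$.
Every classical code of length $n$ and distance at least $d$ has fewer than $M$
words.
\end{proposition}

\begin{proof}
Put $N=4^{m-1}$, and label $N-1$ coordinates by the nonzero vectors of
$\mathbb F_2^{2m-2}$. The syndrome of $x$ is the sum of the labels $i$ with
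$x_i=-1$. The points with syndrome $s$ form a coset of the Hamming code, with
indicator
\[
\frac1N\sum_h(-1)^{h\cdot s}\chi_{w_h},\qquad w_h=\{i:h\cdot i=1\}.
\]
Since $|w_h|=N/2$ for $h\neq0$, the $N$ cosets and their unions are $N/2$-pure. Set
one coset aside and group the other $N-1$ into triples.

Let $C$ be the union of a triple. It has density $3/N$, so by \eqref{eq:neighbors}
it induces a $2$-regular subgraph of the cube. This subgraph consists of even
cycles, so $C$ is a disjoint union of edges. Lemma~\ref{lem:split} gives a function
$\Gamma$ of degree $N$. The nonconstant part of $1_C(xy)$ is also homogeneous of
degree $N$. Hence the two sets with indicators
\[
\tfrac12\big(1_C(xy)\pm\Gamma(x,y)\big)
\]
are $N$-pure. They partition the preimage of $C$ in the $(2N-2)$-cube, and each has
density $3/(2N)$.

Let $D$ be one of these two sets. By \eqref{eq:neighbors} each of its points has
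$2N-2-(2N-3)=1$ neighbor in $D$, so $D$ is again a disjoint union of edges.
Lemma~\ref{lem:split} gives a function $\Gamma'$ of degree $2N-1$ in variables
$x',y'\in\{\pm1\}^{2N-2}$. Add one more coordinate $t$, the same for all $D$. The
two sets with indicators
\[
\tfrac12\big(1_D(x'y')\pm t\,\Gamma'(x',y')\big)
\]
are $2N$-pure, and they partition the preimage of $D$ in the $(4N-3)$-cube.

The preimage of the coset set aside is also $2N$-pure, because each of the two
substitutions doubles degrees. In total we have $4(N-1)/3+1=M$ sets, with $n=4N-3$
and $d=2N$.

Finally, $\frac{M+1}{2M}\,n=d-\frac1M<d$. As $M$ is odd, \eqref{eq:plotkin} excludes
a classical code with $M$ words. By the same inequality,
Proposition~\ref{prop:plotkin} excludes a quantum code of dimension $M+1$ or more.
\end{proof}

For $m=2$ we obtain a partition of the $13$-cube into five $8$-pure sets
$C_1,\dots,C_5$, with densities $\frac3{16},\frac3{16},\frac3{16},\frac3{16},\frac14$.
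The code has relative distance $\frac8{13}=\frac{24}{39}$ and $\mu_{\min}>0$.
Together with Corollary~\ref{cor:repeat}, this proves the lower bounds for $M=5$ in
Theorems~\ref{thm:distance} and~\ref{thm:exponent}(a).

Setting $t=1$ lowers degrees by at most one, so \eqref{eq:criterion} then holds with
$d=7$ on twelve qubits. This five-dimensional code corrects any three phase errors.
A classical code of length $12$ and distance $7$ has at most four words, since a
parity bit extends it to length $13$ and distance $8$.

\subsection{Odd dimensions from eleven onward}

Now let $M\geq11$ be odd and put $K=M-5$. We adjoin $K$ classical codewords to a
repeated copy of the five-level code. Each new word covers exactly half of every
repetition block. Its weight is then unchanged when whole blocks are added to it,
which makes the cross terms homogeneous.

Every coordinate carries a label, which is a subset of $[K]$. Let $q$ be a common
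multiple of $\binom K{K/2}$, $\binom K{K/2+2}$, and $\binom K{K/2+3}$. These are
positive because $K\geq6$. Put $L=q(M^2-1)$, and take
\begin{itemize}
\item thirteen blocks of $L$ coordinates each, labelled by subsets of size $K/2$;
\item a group of $qK(M+1)$ coordinates, labelled by subsets of size
$K/2+2=(M-1)/2$;
\item a group of $2qK(M-1)$ coordinates, labelled by subsets of size
$K/2+3=(M+1)/2$.
\end{itemize}
Within each block or group, all subsets of the stated size occur equally often. The
length is
\[
n=13q(M^2-1)+q(M-5)(3M-1)=8q(2M^2-2M-1).
\]
Let $b(x)\in\{\pm1\}^{13}$ list the products of the coordinates in each block. For
$a\in[K]$ let $w_a$ be the set of coordinates whose label contains $a$. Define
\[
f_j(x)=\frac{1_{C_j}(b(x))}{\sqrt{\rho_j}}\quad(1\leq j\leq5),\qquad
f_{5+a}(x)=\chi_{w_a}(x)\quad(1\leq a\leq K).
\]

\begin{proposition}\label{prop:odd}
These functions satisfy \eqref{eq:criterion} with $d=8L$.
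\end{proposition}

\begin{proof}
For distinct $j,k\leq5$ we have $f_jf_k=0$. Since $C_j$ is $8$-pure, $f_j^2-1$ is
homogeneous of degree $8L$. Also $f_{5+a}^2-1=0$.

For $j\leq5$, the product $f_jf_{5+a}$ is a linear combination of characters
$\chi_{w_a+v}$, where $v$ is a union of blocks. As $w_a$ contains half of each
block, all these sets have size
\[
|w_a|=\frac{13L}2+q(M+1)\frac{M-1}2+2q(M-1)\frac{M+1}2=8L .
\]

It remains to consider $f_{5+a}f_{5+a'}=\chi_{w_a+w_{a'}}$ for $a\neq a'$. Among the
subsets of size $r$, a fraction $\frac{2r(K-r)}{K(K-1)}$ contain exactly one of
$a,a'$. Summing over the three kinds of coordinates,
\[
|w_a+w_{a'}|=\frac{13KL}{2(K-1)}+\frac{(K-4)L}{2(K-1)}+\frac{2(K-6)L}{2(K-1)}=8L .
\qedhere
\]
\end{proof}

The code has relative distance $8L/n=\frac{M^2-1}{2M^2-2M-1}$ and
$\mu_{\min}\geq K/M$. With Corollary~\ref{cor:repeat}, this completes the proofs of
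Theorem~\ref{thm:distance} and Theorem~\ref{thm:exponent}(a).

\subsection{Approximate codes}

By Theorem~\ref{thm:distance}, no qutrit code has better relative distance than the
best classical one. Its error exponent can be better all the same, because $W(u)$
only requires the low-weight Fourier coefficients to be small.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(b) and (c)]
Let $n$ be a multiple of $M-1$, and let $a_1,\dots,a_n$ take each nonzero value in
$\mathbb Z_M$ equally often. With $\zeta=e^{2\pi\mathrm i/M}$, define
\[
c(x)=\sum_{i:\,x_i=-1}a_i,\qquad u_j(x)=\frac{\zeta^{jc(x)}}{\sqrt M}
\quad(j\in\mathbb Z_M).
\]
Then $\mu\equiv1$. The diagonal of $A$ vanishes, and $A_{jk}=\zeta^{(j-k)c}/M$ for
$j\neq k$. Moreover
\[
\zeta^{hc(x)}=\prod_i\Big(\frac{1+\zeta^{ha_i}}2+\frac{1-\zeta^{ha_i}}2\,x_i\Big).
\]
Proposition~\ref{prop:fidelity} therefore gives
\begin{equation}\label{eq:cyclic}
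\eps(u)\leq MW(u)=\sum_{h\neq0}\prod_i\Big(1-(1-z)\sin^2\frac{\pi ha_i}M\Big).
\end{equation}

For $h\neq0$ we have $\sum_{a\neq0}\sin^2(\pi ha/M)=M/2$. Each product is thus at
most $\exp\big(-(1-z)\frac{Mn}{2(M-1)}\big)$, which proves the bound in (b). If
$1-2p\leq1/M$, then $B=-\frac12\ln(1-(1-2p)^2)\leq1/M^2$, and so
\[
1-z=1-e^{-B}>B(1-B/2)>B(1-1/M^2).
\]
For odd $M$ we have $\dcl(M)=\frac M{2(M-1)}(1-1/M^2)$, so the bound exceeds
$\Ecl(M)$.

For $M=3$ every squared sine in \eqref{eq:cyclic} equals $3/4$, and
\[
\eps(u)\leq2\Big(\frac{1+3z}4\Big)^n .
\]
Write $z=y^3$. The inequality $\frac{1+3z}4<z^{2/3}$ is equivalent to
$(1-y)(3y^2-y-1)>0$. It therefore holds for
$z>\big(\frac{1+\sqrt{13}}6\big)^3=0.4522\ldots$, and $p\geq0.055$ gives $z>0.455$.
\end{proof}

For instance, at $p=0.2$ the qutrit code has error at most $2\cdot0.85^n$, whereas
the best classical error decays as $(0.8617\ldots)^n$. Up to a Fourier transform on
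$R$, the qutrit is stored in the Hamming weight modulo three. Codewords supported on
arithmetic progressions of weights are familiar from permutation-invariant
codes~\cite{ouyang}.

\subsection{Correcting one error}

The advantage of quantum codes is not confined to low rates. The next construction
nearly partitions the cube into Hadamard matrices, which are assembled from smaller
ones in the manner of Di\c{t}\u{a}~\cite{dita}. The classical bound is an instance
of Johnson's counting argument~\cite{johnson}.

\begin{theorem}\label{thm:single}
Let $k\geq32$ be a power of two, and put $N=12k$, $n=N-1$, and $D=2^{k-1}/k$. There
is a code on $n$ qubits that corrects one phase error and has dimension at least
$(1-12/D)\,2^n/N$. Every classical single-error-correcting code of length $n$ has at
most $(1-2/N^2)\,2^n/N$ words, which is strictly fewer.
\end{theorem}

\begin{proof}
Identify $x\in\{\pm1\}^n$ with the line through $(1,x)\in\{\pm1\}^N$. Call a set of
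$N$ mutually orthogonal lines a \emph{basis}. The vectors $(1,x)$ of a basis are the
rows of a Hadamard matrix, whose columns are then orthogonal too. So the indicator
of a basis has no Fourier coefficients of weight one or two. By
\eqref{eq:criterion}, it suffices to find enough disjoint bases.

Let $V=\{\pm1\}^{12}/\{\pm1\}$, a group of order $2^{11}$. Cutting a vector into $k$
pieces of length $12$ assigns to each line a \emph{profile} in $V^k$. The group
$\{\pm1\}^k/\{\pm1\}$ acts simply transitively on the lines with a given profile, by
changing the signs of the pieces. The rows of the Sylvester--Hadamard matrix of
order $k$ form a subgroup. Its orbits divide the lines of each profile into $D$
\emph{cells}, each consisting of $k$ mutually orthogonal lines.

Let $h_1,\dots,h_{12}$ be the rows of a Hadamard matrix of order $12$. For
$\pi\in V^k$, let $\pi h_a$ be the profile obtained by multiplying every piece by
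$h_a$. If $a\neq a'$, lines with profiles $\pi h_a$ and $\pi h_{a'}$ are orthogonal
piece by piece. Choosing one cell from each of $\pi h_1,\dots,\pi h_{12}$ therefore
gives a basis. Do this $\lfloor D/12\rfloor$ times for every $\pi$. Each profile is
used $12\lfloor D/12\rfloor\leq D$ times, so all the chosen cells can be taken
distinct. The number of disjoint bases obtained is
\[
2^{11k}\lfloor D/12\rfloor\geq(1-12/D)\,2^n/N .
\]

Now extend a classical code by a parity bit to an even-weight code $\mathcal C$ of
length $N$ and distance at least $4$. Of the $2^n$ odd-weight words,
$N|\mathcal C|$ are adjacent to a codeword. Call the others \emph{far}.

Fix $c\in\mathcal C$. For a triple $T$ of coordinates, $c+T$ is far unless $T$ lies
in a quadruple $Q$ with $c+Q\in\mathcal C$. Two such quadruples share at most two
coordinates. Hence the number of triples that contain a given coordinate and lie in
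such a quadruple is a multiple of three. But $\binom{N-1}2$ is not a multiple of
three. So every coordinate lies in a triple $T$ with $c+T$ far, and there are at
least $N/3$ such triples.

A far word is at distance three from at most $N(N-1)/6$ codewords, because the
corresponding triples share at most one coordinate pairwise. There are thus at least
$2|\mathcal C|/(N-1)$ far words, and
\[
|\mathcal C|\leq\frac{2^n}{N+2/(N-1)}\leq\Big(1-\frac2{N^2}\Big)\frac{2^n}N .
\]
Finally, $12/D<2/N^2$ amounts to $2^{k-1}>864k^3$, which holds for $k\geq32$.
\end{proof}

\section{Discussion}

The dephasing channel and the BSC share the minimax converse and the rate expansion
of~\cite{renes,tbr}, but they do not have the same optimal error. There is no
conflict between these statements. At fixed $M$ the common converse gives only the
zero-rate sphere-packing exponent $B$, which leaves room for both channels.

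The proof of Proposition~\ref{prop:plotkin} shows why parity matters. Equality there
requires $u(x)$ and $u(x^i)$ to be orthogonal. For a classical code their inner
product is an average of $M$ signs, which cannot vanish when $M$ is odd. Quantum
codewords can avoid this obstruction by having disjoint supports, as in the
five-level code, or complex phases, as in the approximate codes.

Several questions remain. We have not determined $\delta(M)$ for any odd $M\geq5$;
our bounds give $\frac8{13}\leq\delta(5)\leq\frac58$. For $M=7$ and $M=9$ we do not
know whether $\delta(M)>\dcl(M)$, since Proposition~\ref{prop:odd} needs six
classical words beside the five-level code. For these two dimensions we have a
separation in error exponent only at high noise.

We also do not know whether the term $\frac12\ln2$ in Theorem~\ref{thm:exponent}(d)
can be removed. By \eqref{eq:converse}, the exponent is at most $\frac{M}{2(M-1)}B$
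for every sequence of codes with $\mu_{\max}/\E\mu^2=e^{o(n)}$. This class contains
all the codes used for Theorem~\ref{thm:exponent}. It also contains all stabilizer
codes, for which $\mu$ is constant on its support. Within the class, classical codes
have the optimal exponent for even $M$, and for every $M$ the approximate codes are
optimal to leading order as $p\to1/2$. Any gain in exponent for even $M$ would have
to come from codes whose weight $\mu$ is exponentially uneven.

\end{document}
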